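\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\XOR}{XOR}
\DeclareMathOperator{\Stab}{Stab}
\newcommand{\cube}{\{-1,1\}}

\begin{document}

\title{Quantum Random Access Codes for Parity with Shared Randomness:\\ the Optimal Length up to $O(\log n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $\XOR_k$ random access code stores $n$ bits in $m$ bits or qubits so that the parity of any $k$ of them can be guessed with bias $\varepsilon$. We determine the least possible $m$, up to an additive $O(\log n)$, for all $n$, $k$ and $\varepsilon$, in three models: classical codes with shared randomness, quantum codes with shared randomness, and entanglement-assisted codes with classical messages. In each model the answer is $n-\log_2\binom{n}{j}$, where $j\le n/2$ is the largest integer at which the normalized Krawtchouk polynomial of degree $k$ has modulus at least $\varepsilon$. This extends Nayak's bound from single bits to parities. It also shows that the constant $2\ln 2$ in the bounds of Ben-Aroya, Regev and de Wolf and of Doriguello and Montanaro, which was conjectured to be removable, cannot be removed, and it gives the best constant at every rate $m/n$. The proof rests on a new \emph{majorant inequality} for matrix-valued functions on the Boolean cube. It applies to symmetric majorants and to every real exponent $p\ge2$, and it loses only a factor $\operatorname{poly}(n)$ in the $p$-th moment, independently of $p$.
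\end{abstract}

\section{Introduction}

A state of $m$ qubits cannot convey more than $m$ bits, but its receiver is free to choose a measurement, and with it which part of the sender's data to learn about. \emph{Quantum random access codes} (QRACs)~\cite{ANTV} quantify what this freedom is worth. Alice stores a string $x\in\cube^n$ in $m$ qubits, and Bob must guess a bit of his choice with probability at least $\frac12+\frac12\varepsilon$. The number $\varepsilon$ is the \emph{bias} of the code. For this task the freedom is worth little: by Nayak's bound~\cite{Nayak}, a classical random access code (RAC) does as well with $O(\log n)$ more bits.

Much less is known when Bob wants a function of several bits. Ben-Aroya, Regev and de Wolf~\cite{BRW} studied the parity $\XOR_k$ of $k$ bits, and Doriguello and Montanaro~\cite{DM} studied arbitrary Boolean functions. Parity is the basic case, because the upper bound of~\cite{DM} for a general function is assembled from bounds for parities. Even here, the known upper and lower bounds on the bias of quantum codes of constant rate $m/n$ differ by a factor exponential in $k$.

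In this paper we close that gap. For parities of every size and for every bias, we show that neither quantum messages nor shared entanglement save more than $O(\log n)$ bits over an explicitly described classical code with shared randomness.

\subsection{Related Work}

We write PR and SR for private and shared randomness, EARAC for a code with a classical message and shared entanglement~\cite{PZ}, and $H$ for the binary entropy function. The case of a single bit is well understood.

\begin{thm}[\cite{ANTV,Nayak}]
\label{thm:nayak}
Every $n\overset{\varepsilon}{\mapsto}m$ QRAC has $m\ge(1-H(\frac{1+\varepsilon}{2}))n$, and there is a RAC with PR whose length exceeds this by $O(\log n)$.
\end{thm}

The same lower bound holds for EARACs by information causality~\cite{IC}. For parities, a hypercontractive inequality for matrix-valued functions gives the following.

\begin{thm}[{\cite[Theorem 7]{BRW}}]
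\label{thm:brw}
For every $\eta>2\ln2$ there is a constant $C_\eta$ such that every $n\overset{\varepsilon}{\mapsto}m$ $\XOR_k$-QRAC with SR, $k\le m$ and $k=o(n)$ has $\varepsilon\le C_\eta(\eta m/n)^{k/2}$.
\end{thm}

This says nothing once $m/n>1/(2\ln2)$. Doriguello and Montanaro~\cite[Section 4]{DM} extended it to QRACs with SR for any $f:\cube^k\to\cube$, in the form
\begin{align}
\label{eq:dm}
\varepsilon\le C_\eta\sum_{\ell=0}^k L_{1,\ell}(f)\left(\frac{\eta m}{n}\right)^{\ell/2},
\qquad L_{1,\ell}(f)=\sum_{|T|=\ell}|\widehat f(T)|.
\end{align}
They conjectured that the factor $\eta$ can be omitted, attributing the conjecture for parity to~\cite{BRW}, and they left open an upper bound for EARACs. In the other direction they gave a code for parity whose bias is a value of the Krawtchouk polynomial $\mathcal K_{k,n}(t)=\sum_{i}(-1)^i\binom ti\binom{n-t}{k-i}$.

\begin{thm}[{\cite[Section 3.1]{DM}}]
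\label{thm:dmxor}
For $m=\Omega(k\log n)$ there is an $n\overset{\varepsilon}{\mapsto}m$ $\XOR_k$-RAC with PR and
\[
\varepsilon\ge\binom nk^{-1}\mathcal K_{k,n}\left(\frac n2-\frac n2\sqrt{\frac{m-7k\log_2n}{n}}\right).
\]
\end{thm}

For classical codes, the closest work is by Kirshner and Samorodnitsky~\cite{KS}. By an induction based on Hanner's inequality, they showed that Krawtchouk polynomials nearly maximize the $p$-th moment among real polynomials of given degree and $2$-norm. Their comparison loses a factor that grows exponentially with $p$. It implies that Hamming spheres give classical codes whose bias has the best exponential order.

Classical upper bounds can be transferred to quantum and entanglement-assisted codes through the pretty good measurement~\cite{KT,BJL}. This works at every rate, but it takes the square root of the bound and so loses half of the exponent. For the different task of recovering all $k$ bits, bounds valid at every rate appear in~\cite{DFW}.

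\subsection{Our Results}

We use the models of~\cite{DM}. For a sequence $S$ of $k$ distinct indices in $[n]=\{1,\dots,n\}$, let $x_S$ be the corresponding substring of $x$.

\begin{defn}
Let $f:\cube^k\to\cube$. In an $n\overset{\varepsilon}{\mapsto}m$ code for $f$, Alice receives $x\in\cube^n$ and sends one message to Bob, who receives $S$. For all $x$ and $S$, Bob must output $f(x_S)$ with probability at least $\frac12+\frac12\varepsilon$. The parties share randomness. The code is an $f$-RAC with SR if the message has $m$ bits, and an $f$-QRAC with SR if it has $m$ qubits. It is an $f$-EARAC if the message has $m$ bits and the parties also share an entangled state of arbitrary finite dimension.
\end{defn}

Our protocols meet this worst-case definition. Our impossibility results hold even when the success probability is averaged over uniform $x$ and $S$. Throughout, $n\ge2$ and
\[
\kappa_k(t)=\frac{\mathcal K_{k,n}(t)}{\binom nk},\qquad m_j=n-\log_2\binom nj,\qquad \Lambda=\log_2(n+1).
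\]
Our main result is the analogue of Theorem~\ref{thm:nayak} for parities. We have not optimized the constants.

\begin{thm}
\label{thm:main}
Let $1\le k\le n$ and $0<\varepsilon\le1$, and let $j$ be the largest integer in $[0,n/2]$ with $|\kappa_k(j)|\ge\varepsilon$.
\begin{enumerate}[(a)]
\item There is an $n\overset{\varepsilon}{\mapsto}m$ $\XOR_k$-RAC with SR and $m=\lceil m_j+\log_2n\rceil$.
\item Every $n\overset{\varepsilon}{\mapsto}m$ $\XOR_k$-RAC with SR, $\XOR_k$-QRAC with SR or $\XOR_k$-EARAC has $m\ge m_j-30\Lambda$.
\end{enumerate}
\end{thm}

Thus the Krawtchouk polynomial in Theorem~\ref{thm:dmxor} describes the true trade-off, for quantum codes as well as classical ones. The classical encoder does not even need to know $k$.

\begin{thm}
\label{thm:universal}
For all $n$ and $m$ there is one classical encoding with SR into at most $m+56\Lambda$ bits with the following property. For every $k\in[n]$, it can be decoded as an $\XOR_k$-RAC whose bias is at least that of every $n\mapsto m$ $\XOR_k$-QRAC with SR and every $n\mapsto m$ $\XOR_k$-EARAC.
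\end{thm}

When $k$ is small compared to $m$ the trade-off has a simple form. For $R\in[0,1]$ define $q(R)\in[0,1]$ by $1-H(\frac{1+q(R)}2)=R$, and put $q(R)=1$ for $R>1$. This is the largest bias that Theorem~\ref{thm:nayak} allows for one bit at rate $R$.

\begin{cor}
\label{cor:f}
Let $f:\cube^k\to\cube$ have $1\le\deg(f)\le m/8$, and let $q_+=q(\frac{m+30\Lambda}{n})$. Every $n\overset{\varepsilon}{\mapsto}m$ $f$-QRAC with SR or $f$-EARAC has
\[
\varepsilon\le\sum_{\ell=0}^kL_{1,\ell}(f)\,q_+^\ell\le2^{\deg(f)-1}\Stab_{q_+}[f].
\]
\end{cor}

\begin{cor}
\label{cor:rate}
If $m\le n$ and $k+\log n=o(m)$, then in each of the three models the optimal bias $\varepsilon$ of an $n\mapsto m$ code for $\XOR_k$ satisfies $\varepsilon^{1/k}=(1+o(1))\,q(m/n)$.
\end{cor}

Corollary~\ref{cor:f} is a version of Eq.~(\ref{eq:dm}) that covers EARACs and has noise parameter below $1$ at every fixed rate below $1$, for large $n$. Corollary~\ref{cor:rate} shows that this parameter is asymptotically optimal. In particular, at a fixed rate $R\in(0,1)$, the infimum of the constants $\eta$ for which Theorem~\ref{thm:brw} and Eq.~(\ref{eq:dm}) hold for all $k=o(n)$ is
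\[
\eta(R)=q(R)^2/R.
\]
This function decreases strictly from $2\ln2$ to $1$ as $R$ goes from $0$ to $1$. The conjectured value $\eta=1$ therefore fails at every rate in $(0,1)$, and $2\ln2$ is the best value that does not depend on the rate. For $k=1$, biases above $\sqrt{m/n}$ already follow from Theorem~\ref{thm:nayak}; see also~\cite{Liu}.

The upper bounds come from the next inequality, which we use in place of hypercontractivity. Here $\|\cdot\|_p$ is the Schatten norm, and a function is \emph{symmetric} if it is invariant under permutations of its variables.

\begin{thm}
\label{thm:majorant}
Let $p\ge2$ be real. Let $F:\cube^n\to\mathbb R$ be symmetric, and let $G$ be a function on $\cube^n$ whose values are Hermitian matrices. If $\|\widehat G(S)\|_p\le\widehat F(S)$ for all $S\subseteq[n]$, then
\[
\E_x\|G(x)\|_p^p\le(n+1)^7\,\E_x|F(x)|^p.
\]
\end{thm}

For even $p$ this holds with factor $1$ and for every $F$, by the expansion argument of Hardy and Littlewood~\cite{HL}. For other $p$ the majorant property fails even for scalar functions~\cite{Fournier}, and tensor powers of a counterexample show that the symmetry of $F$ cannot be dropped. We need all real $p$, because each radius $j$ dictates its own exponent. We also need the factor to be independent of $p$, because a factor $C^p$ would cost $\Theta(p)$ bits in Theorem~\ref{thm:main}(b).

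For $p<4$ we use Hanner's inequality, as~\cite{KS} do, in the matrix form that follows from a theorem of Hein\"avaara~\cite{Heinavaara}. To remove the dependence on $p$, we apply this case to powers of $F$ and $G$. This is why the theorem treats all symmetric majorants, although the codes need only Krawtchouk polynomials.

Section~\ref{sec:lower} contains the classical protocols, and Section~\ref{sec:upper} the majorant inequality and the upper bounds.

\section{Preliminaries}

Expectations are uniform unless stated otherwise. For $S\subseteq[n]$ let $\chi_S(x)=\prod_{i\in S}x_i$. A scalar or matrix-valued function $G$ on $\cube^n$ expands as $G=\sum_S\widehat G(S)\chi_S$, where $\widehat G(S)=\E_x[G(x)\chi_S(x)]$. Its degree is the largest $|S|$ with $\widehat G(S)\ne0$. The noise stability of a real function $f$ is $\Stab_q[f]=\sum_Sq^{|S|}\widehat f(S)^2$. See~\cite{ODonnell} for background.

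The Schatten norm of a matrix is $\|A\|_p=(\Tr|A|^p)^{1/p}$, and $\|A\|_\infty$ is the operator norm. H\"older's inequality states that $\|AB\|_r\le\|A\|_p\|B\|_{s}$ when $1/r=1/p+1/s$.

\begin{thm}[Hanner's inequality for matrices~\cite{Heinavaara}]
\label{thm:hanner}
For Hermitian matrices $A,B$ and real $s\ge2$,
\[
\|A+B\|_s^s+\|A-B\|_s^s\le\big(\|A\|_s+\|B\|_s\big)^s+\big|\|A\|_s-\|B\|_s\big|^s.
\]
\end{thm}

Hanner~\cite{Hanner} proved this for functions in $L_s$, and Ball, Carlen and Lieb~\cite{BCL} for matrices with $s\ge4$. The general case holds because, by~\cite{Heinavaara}, the real span of $A$ and $B$ with the norm $\|\cdot\|_s$ is isometric to a subspace of $L_s$.

Let $\mu_j=2^{-n}\binom nj=2^{-m_j}$. This sequence is log-concave and symmetric about $n/2$. We shall freely use
\begin{align}
\label{eq:binomial}
\mu_{j+1}\le n\mu_j,\qquad m_{\lfloor n/2\rfloor}\le\Lambda,\qquad 0\le m_j-n\big(1-H(j/n)\big)\le\Lambda.
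\end{align}
The series $1-H(\frac{1+q}2)=\frac1{\ln2}\sum_{i\ge1}\frac{q^{2i}}{2i(2i-1)}$ shows that $q(R)^2/R$ decreases strictly from $2\ln2$ to $1$ on $(0,1]$. In particular $q(R)^2\ge R$ there.

The \emph{weight} of $x$ is its number of entries equal to $-1$. If $x$ has weight $j$, then
\begin{align}
\label{eq:kraw}
\kappa_k(j)=\E_{|S|=k}\chi_S(x).
\end{align}
By symmetry, this is also the mean of a fixed $\chi_S$ with $|S|=k$ over the strings of weight $j$. Hence $\kappa_k(0)=1$, and $|\kappa_k(j)|=|\kappa_k(n-j)|=|\kappa_{n-k}(j)|\le1$ at integers $0\le j\le n$. For integers $0\le j\le n/2$ we define the envelope
\[
\kappa_k^*(j)=\max\{|\kappa_k(i)| : i\in\mathbb Z,\ j\le i\le n-j\}.
\]

\begin{fact}[see~\cite{Levenshtein} and {\cite[Chapter III]{Szego}}]
\label{fact:kraw}
Let $1\le k\le n/2$.
\begin{enumerate}[(a)]
\item $\sum_j\mu_j\kappa_k(j)^2=\binom nk^{-1}$, and $\sum_j\mu_j\kappa_k(j)P(j)=0$ for every polynomial $P$ of degree below $k$.
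\item $(n-j)\kappa_k(j+1)+j\kappa_k(j-1)=(n-2k)\kappa_k(j)$ for $0\le j\le n$.
\item $\kappa_k$ has $k$ simple roots in $(0,n)$, and an integer lies strictly between any two of them. They are symmetric about $n/2$ and within distance $\sqrt{kn}$ of it.
\end{enumerate}
\end{fact}

The last bound holds because the numbers $n-2\xi$, for $\xi$ a root, are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt{i(n-i+1)}$, $1\le i<k$. Pairing the roots and writing $\tau=1-2t/n$, we obtain
\begin{align}
\label{eq:product}
\kappa_k(t)=\tau^{k\bmod2}\prod_{i=1}^{\lfloor k/2\rfloor}\frac{\tau^2-y_i^2}{1-y_i^2},
\qquad\text{where } y_i^2<1 \text{ and } y_i^2\le\frac{4k}n.
\end{align}

\section{Bias Lower Bounds}
\label{sec:lower}

\subsection{$\XOR_k$-RAC with SR}

The first protocol is the covering code of~\cite{ANTV,DM}, with spheres in place of balls. Fixing the distance exactly lets us use radii at which $\kappa_k$ oscillates. Theorem~\ref{thm:main}(a) is an immediate consequence.

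\begin{thm}
\label{thm:sphere}
Let $0\le j\le n/2$ be an integer. There is an encoding with SR into $\lceil m_j+\log_2n\rceil$ bits that, for every $k\in[n]$, can be decoded as an $\XOR_k$-RAC with bias $|\kappa_k(j)|$.
\end{thm}
\begin{proof}
Choose $\lceil n/\mu_j\rceil$ independent uniform codewords. The probability that some string has no codeword at distance exactly $j$ is at most $2^ne^{-n}<1$. Fix a code for which this does not happen, and let $C(z)$ be a codeword at distance $j$ from $z$.

The parties share a uniform $r\in\cube^n$ and a uniform permutation $\pi$ of the coordinates. Alice computes $z=\pi(x\cdot r)$, with the product taken bitwise, and sends the index of $C(z)$. Bob computes $y=\pi^{-1}(C(z))\cdot r$ and outputs $\chi_S(y)$, negated if $\kappa_k(j)<0$. For each $x$, the string $z$ is independent of $\pi$. Hence $x\cdot y=\pi^{-1}(z\cdot C(z))$ is uniform among the strings of weight $j$, and $\E[\chi_S(x)\chi_S(y)]=\kappa_k(j)$.
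\end{proof}

\begin{cor}
\label{cor:lower}
Let $3\Lambda\le m\le n$, let $q_-=q(\frac{m-3\Lambda}n)$, and suppose $1\le k\le q_-^2n/4$. There is an $n\overset{\varepsilon}{\mapsto}m$ $\XOR_k$-RAC with SR and $\varepsilon\ge(q_-^2-4k/n)^{k/2}$.
\end{cor}
\begin{proof}
Take $j=\lfloor n(1-q_-)/2\rfloor$. Since $q_-\ge2/n$, we have $0\le1-2(j+1)/n<q_-$. Eq.~(\ref{eq:binomial}) gives $m_{j+1}\le m-2\Lambda$ and then $m_j\le m-\Lambda$, so the code of Theorem~\ref{thm:sphere} fits in $m$ bits. The bound on its bias follows from Eq.~(\ref{eq:product}) with $\tau=1-2j/n\ge q_-$.
\end{proof}

\subsection{One Encoding for All $k$}

A single radius may lie close to a root of some $\kappa_k$. The next lemma shows that two consecutive radii cannot both be bad, and it will also be needed for the upper bound. Estimates like (c), and the use of orthogonality in their proof, appear in~\cite{KS}. The monotone quadratic forms below are of a classical type, going back to Sonin (see~\cite[Chapter VII]{Szego}).

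\begin{lem}
\label{lem:shape}
Let $1\le k\le n/2$, $\kappa=\kappa_k$ and $N=\binom nk$. There is an integer $0\le j_0<n/2$ such that
\begin{enumerate}[(a)]
\item $\kappa$ is positive, strictly decreasing and log-concave on $[0,j_0]$;
\item $\kappa^*(j)=\kappa(j)$ for all integers $0\le j\le j_0$;
\item $N\mu_j\max\{\kappa(j)^2,\kappa(j+1)^2\}\ge(n+1)^{-21}$ for all integers $j_0\le j<n/2$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\xi\le n/2$ be the smallest root of $\kappa$. If $\xi<1$, then all other roots exceed $1$ by Fact~\ref{fact:kraw}(c), so $\kappa(1)<0$. As $\kappa(1)=1-2k/n\ge0$, we must have $\xi\ge1$. Put
\[
r=\lfloor\xi\rfloor-1,\qquad\zeta=\sqrt{k/n},\qquad h=\lceil2/\zeta\rceil-2,\qquad j_0=\max\{0,r-h\},
\]
so that $1\le\xi-r<2$ and $0\le j_0\le r$. The polynomial $\kappa(t)$ is the product of $1-t/\xi'$ over its roots $\xi'$. It is therefore positive, strictly decreasing and log-concave for $t<\xi$, which proves (a). For the same reason the polynomial $P(t)=\kappa(t)/(\xi-t)$ is positive and non-increasing for $t\le\xi$.

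\medskip\noindent\emph{Proof of (b).}
Let $c=1-2k/n\ge0$ and $\Delta_j=\kappa(j)^2+\kappa(j+1)^2-2c\kappa(j)\kappa(j+1)$. Then
\begin{align*}
\Delta_j&=\big(\kappa(j+1)-c\kappa(j)\big)^2+(1-c^2)\kappa(j)^2,\\
\Delta_{j-1}&=\big(\kappa(j-1)-c\kappa(j)\big)^2+(1-c^2)\kappa(j)^2.
\end{align*}
Fact~\ref{fact:kraw}(b) reads $(n-j)(\kappa(j+1)-c\kappa(j))=-j(\kappa(j-1)-c\kappa(j))$, so $\Delta_j\le\Delta_{j-1}$ for $1\le j\le n/2$. Also $1-c^2\ge2\zeta^2$ and $0\le\kappa(r+1)\le\kappa(r)$. For integers $r\le i\le n/2$ it follows that
\[
2\zeta^2\kappa(i)^2\le\Delta_i\le\Delta_r\le2\kappa(r)^2,
\]
that is, $|\kappa(i)|\le\kappa(r)/\zeta$. If $j_0=r-h$, then
\[
\kappa(j_0)=(\xi-r+h)P(j_0)\ge(\xi-r+h)P(r)\ge(1+h/2)\kappa(r)\ge\kappa(r)/\zeta.
\]
Otherwise $\kappa(j_0)=\kappa(0)=1$. In both cases $|\kappa(i)|\le\kappa(j_0)$ for $r\le i\le n/2$. Since $\kappa$ is positive and decreasing on $[0,r]$, (b) follows.

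\medskip\noindent\emph{Proof of (c).}
Let $\phi_j=\sqrt{N\mu_j}\,\kappa(j)$, so that $\sum_j\phi_j^2=1$, and let $\Sigma=\sum_{i\le r}\phi_i^2$. We first show that $\Sigma$ is not small. By Fact~\ref{fact:kraw}(a), $\sum_iN\mu_i\kappa(i)P(i)=0$. The terms with $i\le r$ add up to at most $\Sigma$. The term $i=r+1$ is at most $N\mu_{r+1}\kappa(r)P(r)\le n\Sigma$. Each later term is at most $-\phi_i^2/n$. Hence $\sum_{i\ge r+2}\phi_i^2\le n(n+1)\Sigma$. Together with $\phi_{r+1}^2\le n\Sigma$, this gives
\begin{align}
\label{eq:mass}
\Sigma\ge(n+1)^{-2}.
\end{align}

Next put $b_j=\sqrt{j(n-j+1)}$ and $\phi_{-1}=0$. Fact~\ref{fact:kraw}(b) becomes $b_{j+1}\phi_{j+1}+b_j\phi_{j-1}=(n-2k)\phi_j$. Define
\[
Q_j=b_j^2(\phi_{j-1}^2+\phi_j^2)-(n-2k)b_j\phi_{j-1}\phi_j.
\]
By the recurrence, both $Q_j-b_j^2\phi_j^2$ and $Q_{j+1}-b_{j+1}^2\phi_j^2$ equal $-b_jb_{j+1}\phi_{j-1}\phi_{j+1}$. Thus $Q_{j+1}-Q_j=(n-2j)\phi_j^2$, while $Q_0=0$. For $r\le j<n/2$, using $b_{j+1}\le(n+1)/2$,
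\[
\Sigma\le\sum_{i\le j}(n-2i)\phi_i^2=Q_{j+1}\le(n+1)^2\max\{\phi_j^2,\phi_{j+1}^2\}.
\]
With Eq.~(\ref{eq:mass}) and $\mu_{j+1}\le n\mu_j$ we conclude that
\begin{align}
\label{eq:osc}
N\mu_j\max\{\kappa(j)^2,\kappa(j+1)^2\}\ge(n+1)^{-5}\qquad(r\le j<n/2).
\end{align}

It remains to treat $j_0\le j<r$. The function $i\mapsto\ln\frac{n-i}{i+1}$ is convex on $[0,\frac{n-1}2]$, with values $\ln n$ and $0$ at the ends. Hence $\mu_{i+1}/\mu_i\le n^{1-2i/n}$ for integers $i$ in that interval. For $j_0\le i<r$, Fact~\ref{fact:kraw}(c) and $1\le1/\zeta\le\zeta n$ give
\[
n/2-i\le\zeta n+2+h\le\zeta n+1+2/\zeta\le4\zeta n.
\]
Therefore $\mu_r/\mu_j\le n^{8\zeta h}\le n^{16}$. Since $\kappa(j)\ge\kappa(r)\ge\kappa(r+1)\ge0$, the claim follows from Eq.~(\ref{eq:osc}) at $r$.
\end{proof}

\begin{thm}
\label{thm:envelope}
Let $0\le j\le n/2$ be an integer. There is an encoding with SR into at most $m_j+26\Lambda$ bits that, for every $k\in[n]$, can be decoded as an $\XOR_k$-RAC with bias at least $\kappa_k^*(j)$.
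\end{thm}
\begin{proof}
If $n<m_j+23\Lambda$, Alice sends $x$. Otherwise let $i<j$ be the largest integer with $m_i\ge m_j+23\Lambda$, so that $m_i\le m_j+24\Lambda$. The parties toss a shared coin and use Theorem~\ref{thm:sphere} with radius $i$ or $i+1$. The length is at most $m_j+26\Lambda$ and the bias is $\varepsilon=\frac12(|\kappa_k(i)|+|\kappa_k(i+1)|)$.

For $k=n$ the bias is $1$, and by symmetry we may assume $k\le n/2$. Let $N$ and $j_0$ be as in Lemma~\ref{lem:shape}. If $i<j_0$, then $\varepsilon\ge\kappa_k(i+1)=\kappa_k^*(i+1)\ge\kappa_k^*(j)$. If $i\ge j_0$, then
\[
\varepsilon^2\ge\frac{(n+1)^{-21}}{4N\mu_i}\ge\frac1{N\mu_j}\ge\kappa_k^*(j)^2.
\]
The last step holds because $\mu_l\kappa_k(l)^2\le1/N$ and $\mu_l\ge\mu_j$ for $j\le l\le n-j$.
\end{proof}

\section{Bias Upper Bounds}
\label{sec:upper}

\subsection{The Majorant Inequality}

We first put Theorem~\ref{thm:hanner} in a form that tensorizes. The concavity used for this is the one in Hanner's original proof~\cite{Hanner}.

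\begin{lem}
\label{lem:tensor}
Let $s\ge2$ and $0<a\le1$, and define $\alpha,\gamma>0$ by $(1\pm a)^{s-1}=\alpha\pm\gamma$. Every Hermitian-valued function $G$ on $\cube^n$ satisfies
\[
\E_x\|G(x)\|_s^s\le\sum_{S\subseteq[n]}\alpha^{n-|S|}\big(\gamma a^{1-s}\big)^{|S|}\|\widehat G(S)\|_s^s.
\]
\end{lem}
\begin{proof}
For $y\ge0$ let $\Phi(y)=\frac12\big((1+y^{1/s})^s+|1-y^{1/s}|^s\big)$. With $u=y^{-1/s}$,
\[
\Phi'(y)=\tfrac12\big((u+1)^{s-1}-\sgn(u-1)|u-1|^{s-1}\big).
\]
This is non-decreasing in $u$ because $(u+1)^{s-2}\ge|u-1|^{s-2}$, so $\Phi$ is concave. We have $\Phi(a^s)=\alpha+\gamma a$ and $\Phi'(a^s)=\gamma a^{1-s}$, and the tangent at $a^s$ gives $\Phi(y)\le\alpha+\gamma a^{1-s}y$. Combining Theorem~\ref{thm:hanner} with this bound at $y=\|B\|_s^s/\|A\|_s^s$, we get
\[
\tfrac12\big(\|A+B\|_s^s+\|A-B\|_s^s\big)\le\alpha\|A\|_s^s+\gamma a^{1-s}\|B\|_s^s
\]
for Hermitian $A$ and $B$, the case $A=0$ following by continuity. Now write $G=A+x_nB$, where $A$ and $B$ are functions of the first $n-1$ variables. Apply the last inequality pointwise and use induction on the number of variables.
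\end{proof}

\begin{lem}
\label{lem:smallp}
Let $s\ge2$, let $F:\cube^n\to\mathbb R$ be symmetric, and let $G$ be Hermitian-valued with $\|\widehat G(S)\|_s\le\widehat F(S)$ for all $S$. Then $\E\|G\|_s^s\le(n+1)^{2s-1}\E|F|^s$.
\end{lem}
\begin{proof}
Let $G_\ell=\sum_{|S|=\ell}\widehat G(S)\chi_S$, and let $c_\ell\ge0$ be the common value of $\widehat F(S)$ for $|S|=\ell$. By the triangle inequality over the $n+1$ levels, it suffices to prove
\begin{align}
\label{eq:level}
\E\|G_\ell\|_s^s\le(n+1)^{s-1}\E|F|^s.
\end{align}
Multiplying $F$ and $G$ by $\chi_{[n]}$ preserves the hypotheses and exchanges levels $\ell$ and $n-\ell$, so we may assume $\ell\le n/2$. The case $\ell=0$ follows from $c_0=\E F$. Let $1\le\ell\le n/2$.

For $a\in(0,1]$ take $\alpha,\gamma$ from Lemma~\ref{lem:tensor}, and put $W=\binom n\ell\alpha^{n-\ell}\gamma^\ell$ and $Z=\alpha+\gamma a$. That lemma gives
\begin{align}
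\label{eq:upperlevel}
\E\|G_\ell\|_s^s\le c_\ell^s\,W a^{-\ell(s-1)}.
\end{align}
To bound $c_\ell$, we test $F$ against
\[
w(x)=\prod_{i=1}^n(1+ax_i)^{s-1}=\prod_{i=1}^n(\alpha+\gamma x_i).
\]
Both $F$ and $w$ have non-negative Fourier coefficients. Keeping only level $\ell$ in Plancherel's identity therefore gives $\E[Fw]\ge c_\ell W$. Since $\E[w^{s/(s-1)}]=Z^n$, H\"older's inequality yields $c_\ell^sW^s\le Z^{n(s-1)}\E|F|^s$. Substituting in Eq.~(\ref{eq:upperlevel}),
\[
\E\|G_\ell\|_s^s\le\left(\frac{Wa^\ell}{Z^n}\right)^{1-s}\E|F|^s
=\left(\binom n\ell\theta^\ell(1-\theta)^{n-\ell}\right)^{1-s}\E|F|^s,
\qquad\theta=\frac{\gamma a}Z.
\]
The number $\theta$ is continuous in $a$, tends to $0$ as $a\to0$, and equals $1/2$ at $a=1$. Choose $a$ so that $\theta=\ell/n$. Then $\ell$ is a most likely value of the binomial distribution with parameters $n$ and $\theta$, so its probability is at least $1/(n+1)$. This proves Eq.~(\ref{eq:level}).
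\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:majorant}]
Let $t=\lfloor p/2\rfloor$ and $s=p/t\in[2,4)$. The pointwise power $G^t$ is Hermitian-valued and $F^t$ is symmetric. By H\"older's inequality, for every $T\subseteq[n]$,
\[
\big\|\widehat{G^t}(T)\big\|_s
\le\sum_{S_1\triangle\cdots\triangle S_t=T}\big\|\widehat G(S_1)\cdots\widehat G(S_t)\big\|_{p/t}
\le\sum_{S_1\triangle\cdots\triangle S_t=T}\ \prod_{i=1}^t\widehat F(S_i)=\widehat{F^t}(T).
\]
Lemma~\ref{lem:smallp} thus applies to $F^t$ and $G^t$, and
\[
\E\|G\|_p^p=\E\|G^t\|_s^s\le(n+1)^{2s-1}\E|F^t|^s\le(n+1)^7\E|F|^p.\qedhere
\]
\end{proof}

\subsection{$\XOR_k$-QRAC and $\XOR_k$-EARAC}

We use just one property of the state held by Bob, and it is common to all three models.

\begin{defn}
A map $\rho$ from $\cube^n$ to positive semidefinite matrices is \emph{$m$-dominated} if $\E_x\Tr\rho(x)=1$ and there is a density matrix $\sigma$ with $\rho(x)\preceq2^m\sigma$ for all $x$. We write $\varepsilon_k(\rho)=\E_{|S|=k}\|\widehat\rho(S)\|_1$.
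\end{defn}

Note that $m\ge0$ and $\varepsilon_k(\rho)\le1$ for every $m$-dominated $\rho$.

\begin{lem}
\label{lem:model}
For every $n\overset{\varepsilon}{\mapsto}m$ $f$-RAC with SR, $f$-QRAC with SR or $f$-EARAC there is an $m$-dominated $\rho$ with $\varepsilon\le\sum_\ell L_{1,\ell}(f)\varepsilon_\ell(\rho)$. For $f=\XOR_k$ this reads $\varepsilon\le\varepsilon_k(\rho)$.
\end{lem}
\begin{proof}
Fix the shared randomness so that the bias averaged over $x$ and $S$ is still at least $\varepsilon$, and let $\rho(x)$ be Bob's state after he receives the message. Without entanglement, $\rho(x)\preceq I$ in dimension $2^m$. With entanglement, $\rho(x)=\sum_z|z\rangle\langle z|\otimes\omega_{z,x}$, where $z$ is the message, $\omega_{z,x}\succeq0$, and $\sum_z\omega_{z,x}$ is Bob's initial state $\omega$. Hence $\rho(x)\preceq I\otimes\omega$, which has trace $2^m$.

The rest is as in~\cite{DM}. Bob measures an observable of norm at most $1$. With $S_T=\{S_i:i\in T\}$, this gives
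\[
\varepsilon\le\E_S\Big\|\E_x[f(x_S)\rho(x)]\Big\|_1\le\sum_{T\subseteq[k]}|\widehat f(T)|\,\E_S\|\widehat\rho(S_T)\|_1,
\]
and $S_T$ is a uniform subset of $[n]$ of size $|T|$.
\end{proof}

Entanglement makes the dimension of $\rho$ unbounded, so we weight the Schatten norms by $\sigma$. The estimate on $g$ below is the familiar comparison of the sandwiched R\'enyi divergence with the max-relative entropy~\cite{Renyi}.

\begin{lem}
\label{lem:moment}
If $\rho$ is $m$-dominated, then for all $k\in[n]$ and all real $p\ge2$,
\[
\varepsilon_k(\rho)^p\le2^m(n+1)^7\sum_{i=0}^n\mu_i|\kappa_k(i)|^p.
\]
\end{lem}
\begin{proof}
Restrict to the support of $\sigma$, and let $p'=p/(p-1)\in(1,2]$. For $|S|=k$ let $M_S=\sgn\widehat\rho(S)$, and define
\[
g(x)=\sigma^{-\frac1{2p}}\rho(x)\sigma^{-\frac1{2p}},\qquad
G(x)=\binom nk^{-1}\sum_{|S|=k}\chi_S(x)\,\sigma^{\frac1{2p}}M_S\sigma^{\frac1{2p}}.
\]
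Then $\varepsilon_k(\rho)=\E_x\Tr[g(x)G(x)]$. We have $0\preceq g(x)\preceq2^m\sigma^{1/p'}$. The power $p'-1\le1$ is operator monotone, so $g(x)^{p'-1}\preceq2^{m(p'-1)}\sigma^{1/p}$ and
\[
\E_x\Tr\big[g(x)^{p'}\big]\le2^{m(p'-1)}\E_x\Tr\big[g(x)\sigma^{1/p}\big]=2^{m(p'-1)}.
\]
H\"older's inequality now gives $\varepsilon_k(\rho)^p\le2^m\E\|G\|_p^p$. It also gives $\|\sigma^{1/(2p)}M_S\sigma^{1/(2p)}\|_p\le1$. Theorem~\ref{thm:majorant} therefore applies with $F=\binom nk^{-1}\sum_{|S|=k}\chi_S$, and $\E|F|^p=\sum_i\mu_i|\kappa_k(i)|^p$ by Eq.~(\ref{eq:kraw}).
\end{proof}

It remains to choose $p$ so that the sum is governed by a prescribed radius.

\begin{lem}
\label{lem:tail}
Let $1\le k\le n-1$ and let $0\le j<n/2$ be an integer. There is a real $p\ge2$ with
\[
\sum_{i=0}^n\mu_i|\kappa_k(i)|^p\le(n+1)^{22}\mu_j\,\kappa_k^*(j)^p.
\]
\end{lem}
\begin{proof}
We may assume $k\le n/2$ and use the notation of Lemma~\ref{lem:shape}. For $p=2$ the sum equals $1/N$, so we are done if $N\mu_j\kappa^*(j)^2\ge(n+1)^{-21}$. Otherwise parts (b) and (c) of that lemma give $j<j_0$ and
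\begin{align}
\label{eq:rising}
N\mu_j\kappa(j)^2<(n+1)^{-21}\le N\mu_{j_0}\kappa(j_0)^2.
\end{align}
For every $p>0$, the sequence $\mu_i\kappa(i)^p$ is positive and log-concave on $0\le i\le j_0$. Eq.~(\ref{eq:rising}) therefore forces $\mu_j\kappa(j)^2<\mu_{j+1}\kappa(j+1)^2$. Since $0<\kappa(j+1)<\kappa(j)$, there is a $p>2$ with $\mu_j\kappa(j)^p=\mu_{j+1}\kappa(j+1)^p$.

For this $p$, log-concavity shows that every term with $i\le j_0$ is at most $\mu_j\kappa(j)^p$. By symmetry the same holds for $i\ge n-j_0$. For the other terms, Lemma~\ref{lem:shape}(b) and Eq.~(\ref{eq:rising}) give
\[
\sum_{j_0<i<n-j_0}\mu_i|\kappa(i)|^p\le\frac{\kappa(j_0)^{p-2}}N\le(n+1)^{21}\mu_{j_0}\kappa(j_0)^p\le(n+1)^{21}\mu_j\kappa(j)^p.
\]
The lemma follows because $(n+1)+(n+1)^{21}\le(n+1)^{22}$.
\end{proof}

\begin{thm}
\label{thm:upper}
Let $\rho$ be $m$-dominated, and let $0\le j\le n/2$ be an integer with $m_j\ge m+29\Lambda$. Then $\varepsilon_k(\rho)\le\kappa_k^*(j)$ for all $k\in[n]$.
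\end{thm}
\begin{proof}
For $k=n$ the right side is $1$. Let $k<n$. We have $j<n/2$ because $m_j>\Lambda$. With $p$ from Lemma~\ref{lem:tail}, Lemma~\ref{lem:moment} gives $\varepsilon_k(\rho)^p\le2^{m+29\Lambda-m_j}\kappa_k^*(j)^p\le\kappa_k^*(j)^p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
If $j=\lfloor n/2\rfloor$, then $m_j\le\Lambda$ and there is nothing to prove. Otherwise $\kappa_k^*(j+1)<\varepsilon$ by the choice of $j$. Lemma~\ref{lem:model} and Theorem~\ref{thm:upper} then force $m>m_{j+1}-29\Lambda\ge m_j-30\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
If $n<m+29\Lambda$, Alice sends $x$. Otherwise let $j\le n/2$ be the largest integer with $m_j\ge m+29\Lambda$, so that $m_j\le m+30\Lambda$ by Eq.~(\ref{eq:binomial}). By Lemma~\ref{lem:model} and Theorem~\ref{thm:upper}, every $n\mapsto m$ code for $\XOR_k$ has bias at most $\kappa_k^*(j)$. Theorem~\ref{thm:envelope} attains this for all $k$ with at most $m+56\Lambda$ bits.
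\end{proof}

\begin{rem}
The map $\rho$ is $m$-dominated exactly when the state $2^{-n}\sum_x|x\rangle\langle x|\otimes\rho(x)$ has conditional min-entropy at least $n-m$. The string $x$ need not be uniform. So Theorem~\ref{thm:upper} also describes the parity of a random $k$-subset as a one-bit randomness extractor. If the min-entropy given quantum side information is at least $\log_2\binom nj+29\Lambda$, the output is within trace distance $\frac12\kappa_k^*(j)$ of uniform, given the subset and the side information. A uniform point of a suitable Hamming sphere has min-entropy at least $\log_2\binom nj$ and attains this error with no side information. For this extractor, the square root in the general bound of~\cite{KT} is thus replaced by a loss of $O(\log n)$ bits of entropy.
\end{rem}

\subsection{$f$-QRAC and $f$-EARAC}

\begin{proof}[Proof of Corollary~\ref{cor:f}]
We show that $\varepsilon_\ell(\rho)\le q_+^\ell$ for every $m$-dominated $\rho$ and every $\ell\le m/8$. The first inequality then follows from Lemma~\ref{lem:model}. We may assume $\ell\ge1$ and $q_+<1$, so that $m<n$.

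Let $j=\lfloor n(1-q_+)/2\rfloor+1$. By Eq.~(\ref{eq:binomial}) we have $m_{j-1}\ge m+30\Lambda$, hence $j\le n/2$ and $m_j\ge m+29\Lambda$. Theorem~\ref{thm:upper} gives $\varepsilon_\ell(\rho)\le\kappa_\ell^*(j)$. For $j\le t\le n-j$ we have $|\tau|\le q_+$ in Eq.~(\ref{eq:product}), and $y_i^2\le4\ell/n\le m/(2n)\le q_+^2/2$. Consequently
\[
-q_+^2\le\frac{-y_i^2}{1-y_i^2}\le\frac{\tau^2-y_i^2}{1-y_i^2}\le\tau^2\le q_+^2,
\]
and so $\kappa_\ell^*(j)\le q_+^\ell$.

For the second inequality we argue as in~\cite{DM}. Every Fourier coefficient of $f$ is a multiple of $2^{1-\deg(f)}$~\cite[Exercise 1.11]{ODonnell}, so $|\widehat f(T)|\le2^{\deg(f)-1}\widehat f(T)^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
The function $q(R)$ is non-decreasing and $q(R)^2/R$ is non-increasing. Since $\Lambda=o(m)$, both $q_+$ and $q_-$ are therefore $(1+o(1))q(m/n)$. Moreover $k/n=o(m/n)=o(q_-^2)$. So Corollaries~\ref{cor:lower} and~\ref{cor:f} eventually apply, and give $\sqrt{q_-^2-4k/n}\le\varepsilon^{1/k}\le q_+$.
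\end{proof}

\section{Conclusions}

We have found the optimal length of random access codes for parity with shared randomness, up to $O(\log n)$ bits and for all parameters. Quantum messages and shared entanglement, each taken on its own, leave it unchanged to this precision. For a general $f$ of degree at most $m/8$, the upper bound of~\cite{DM} extends to entanglement-assisted codes. When $m=\omega(\log n)$ its noise parameter becomes $(1+o(1))q(m/n)$, and parity shows that no smaller parameter works for all such $f$.

Several questions remain. We do not know the largest saving that quantum resources can achieve for parity, which may be much smaller than our $O(\log n)$ bound. Theorem~\ref{thm:main}(b) covers codes with private randomness, but we have not shown it to be tight for them when $k$ grows. For general $f$, we have not addressed the factor $2^{\deg(f)-1}$ in Corollary~\ref{cor:f}. Finally, the proof depends on Bob's set being distributed symmetrically, and it would be interesting to know how much quantum resources can save when that set is drawn from an arbitrary family.

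\end{document}
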